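# Two Shared Safety Constraints Suffice, but Finding Any Constant Number Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task inverse constraint learning produces a sequence of candidate constraints, one of which should make the learner as safe as the experts. Which one depends on the unknown true constraint. We ask how many constraints a learner must enforce together to be safe, on average over tasks, whatever the true constraint is. For entropy-regularized planning and full-support experts, one constraint can fail and two always suffice. Our main result is that an efficient learner cannot approach this bound. For every constant $m\ge 2$, finding a safe list of at most $m$ constraints is PPAD-hard, even with linear constraints, two actions and inverse-polynomial accuracy. For $m\ge3$ the problem is PPAD-complete. If the list may grow with the accuracy $\epsilon$, a greedy procedure finds one of length $O(1/\epsilon^2)$, independent of the number of tasks and of the constraint class.

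## 1 Introduction

Suppose a robot watches the staff of a restaurant prepare a few dozen dishes, and we then ask it to write down the house rules. We would like a short list, since someone has to audit it and the robot's planner has to enforce it. We would also like a robot that follows the list to be as safe as the staff were.

Kim et al. (2023) give an algorithm for learning such rules from multi-task demonstrations. It alternates between planning under a candidate constraint and updating that constraint by no-regret learning. Their guarantee has the following form: for the true constraint $c^*$, *some* iterate leads to policies that are as safe as the experts'. The good iterate can depend on $c^*$, so the guarantee does not say what to deploy. This raises a question. How many constraints must the learner commit to if it has to be safe for every possible $c^*$?

Our starting observation is that ***a shared constraint acts on tasks as a price vector acts on traders.*** Classical equilibrium arguments then show that two constraints suffice.

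Market equilibria are hard to compute, but a slightly longer list seems to offer a way out. A learner that sees a remaining violation can forbid it by adding a constraint, and with $m$ constraints it can cancel any $m-1$ directions. Our main insight is that ***a population of tasks can detect which directions have been forbidden and move its violation elsewhere, although each task only solves a convex problem.***

We make three contributions.

**1. We determine how many constraints are needed.** One can fail, and two always suffice.

**2. We show that no constant number can be found efficiently, unless PPAD is easy.** The proof includes a tool that may be useful elsewhere: efficiently computable Hölder functions can be approximated by differences of MDP value functions with polynomially bounded coefficients.

**3. We give an efficient algorithm for longer lists.** Their length depends only on the horizon, temperature, number of actions and accuracy.

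## 2 Related Work

**Inverse Constraint Learning.** Chou et al. (2018) study which parts of a constraint can be recovered. Lindner et al. (2024) restrict the learner to the convex hull of the demonstrations. Qadri et al. (2025) show that the method of Kim et al. learns a backward reachable tube. To our knowledge, the number of constraints needed for safety has not been studied.

**Market Equilibrium.** Our existence theorem adapts arguments for markets without free disposal (Debreu, 1956; Hart and Kuhn, 1975) and with equality budgets (Polemarchakis and Siconolfi, 1993). The pseudo-market of Hylland and Zeckhauser (1979) is a one-step, unregularized instance of the single-constraint problem. It is PPAD-hard (Chen et al., 2022), and recent work studies constant error for this and other markets (Braverman et al., 2026; Deligkas et al., 2026). These results concern one price vector. A list of $m$ constraints gives every trader $m$ simultaneous budgets, so traders no longer face a common effective price. We know of no earlier hardness result for that relaxation. We borrow from Debreu (1974) the idea of shaping aggregate demand by varying the volume of each trade.

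**Sparse Equilibria.** A different relaxation is to randomize among solutions, as in expected variational inequalities (Zhang et al., 2025). The closest analogue of our theorem is due to Chen, Daskalakis and Farina (2026), who prove PPAD-hardness for coarse correlated equilibria that mix any constant number of product distributions. Our Lemma 3.4 uses the sequential-prediction idea of Foster et al. (2023) and Anagnostides et al. (2024), with a bound on dimension in place of a bound on support size. Enforcing constraints together creates a further difficulty: the learner can cancel any residual that lies in their span. Lemma 3.5 addresses this.

## 3 Formalizing Constraint Selection

We consider a finite MDP with action set $\mathcal A$ and horizon $T$. The time step is part of the state, and every state is reachable. Write $J(\pi,f)=\mathbb E_\pi\sum_{t=1}^T f(s_t,a_t)$. There are $K$ tasks, with rewards $r^k$ and experts $\pi_E^k$, and a convex compact class $\mathcal F_c$ of constraints. Rewards and constraints take values in $[-1,1]$.

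We assume that every expert gives every action positive probability. The planner maximizes $J_\tau(\pi,r)=J(\pi,r)+\tau\mathcal H(\pi)$, where $\mathcal H$ is causal entropy and $\tau>0$. This makes its solution unique.

### 3.1 Prior Work: Multi-task Inverse Constraint Learning

In the game of Kim et al., each task maximizes its reward while keeping its cost under a shared constraint at most that of its expert. We extend this to a finite list $C\subset\mathcal F_c$:
$$\pi_C^k=\arg\max_\pi J_\tau(\pi,r^k)\quad\text{s.t.}\quad J(\pi,c)\le J(\pi_E^k,c)\ \text{ for all } c\in C.$$
The expert is feasible, so $\pi_C^k$ always matches or beats it under $J_\tau$. Only safety is at issue. As in their work, we measure it on average over tasks. We call $C$ **$\epsilon$-safe** if
$$\frac1K\sum_{k=1}^K\big(J(\pi_C^k,c^*)-J(\pi_E^k,c^*)\big)\le\epsilon\quad\text{for every }c^*\in\mathcal F_c .$$

Their multi-task algorithm uses cost limit $0$ in place of the expert's cost. In our lower bounds $J(\pi_E^k,c)=0$ for all $c\in\mathcal F_c$, so the two conventions agree. Moreover, the experts there are safe under every $c^*$. A deterministic learner that guarantees safety under the true constraint must therefore output an $\epsilon$-safe list.

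### 3.2 Two Constraints Suffice

**Example 3.1.** Take one step, actions $a=\pm1$, uniform experts and three tasks with rewards $a,a,-a$. Let $\mathcal F_c=\{ta:|t|\le1\}$ and $\beta=\tanh(1/\tau)$. Under a single constraint $ta$, the mean actions are $(0,0,-\beta)$ if $t>0$, $(\beta,\beta,0)$ if $t<0$, and $(\beta,\beta,-\beta)$ if $t=0$. No single constraint is $\epsilon$-safe for $\epsilon<\beta/3$.

**Theorem 3.2.** *If $\mathcal F_c$ is a polytope, there is a $0$-safe list of at most two constraints.*

### 3.3 No Constant Number Can Be Found Efficiently

Let $\phi(s,a)\in\mathbb Q^d$ be features with $\|\phi\|_1\le1$, and let $\mathcal F_c=\{\langle\theta,\phi\rangle:\theta\in[-1,1]^d\}$. The problem $\textsf{SafeList}(m)$ is to find an $\epsilon$-safe list of length at most $m$. Its input is the MDP, features, rewards, experts, $\tau$ and $\epsilon>0$, all rational and explicitly given. A solution exists whenever $m\ge2$.

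**Theorem 3.3.** *For every fixed $m\ge2$, $\textsf{SafeList}(m)$ is PPAD-hard. This holds with two actions, uniform experts, $\tau=1$, and $1/\epsilon$ polynomial in the input size. For every fixed $m\ge3$, the problem is PPAD-complete.*

Thus the learner can know the environment and the experts exactly, be promised that two constraints are enough, be allowed a thousand, and still face a hard problem. As usual for approximate solutions, membership means a polynomial-time reduction to End-of-Line.

We prove hardness in three steps. Fix $m$ and an End-of-Line instance. *Constants* depend only on $m$, and *polynomial* refers to the size of the instance. Let $P_U$ be the orthogonal projector onto a subspace $U$, let $P_U^\perp=I-P_U$, and let $S(U)$ be the unit sphere of $U$. A field $G$ on a sphere is *even* if $G(-u)=G(u)$ and *tangent* if $G(u)\perp u$.

First, we build a field whose values cannot cancel on a low-dimensional subspace unless that subspace encodes a solution.

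**Lemma 3.4.** *There are constants $C_0,\gamma_1>0$, a polynomial $d$, and a polynomial-time computable even tangent field $G$ on $S(\mathbb R^d)$, with $|G|\le1$ and $|G(u)-G(u')|\le C_0|u-u'|^{1/2}$, such that the following holds. If $\dim U\le m$ and some probability measure $\mu$ on $S(U)$ has $|\mathbb E_\mu G|\le\gamma_1$, then $U$ is **revealing**: a fixed polynomial-time procedure turns any rational spanning set of $U$ into an End-of-Line solution.*

This is not yet enough, since the learner could place the average of $G$ inside $U$. We therefore concentrate the average on points where $G$ is almost orthogonal to $U$. The weights that do so will each see only one vector of $U$. Call a function *tame* if it is polynomial-time computable, polynomially bounded, and $\frac12$-Hölder with a polynomial constant.

**Lemma 3.5.** *There is a constant $\gamma_2>0$ for which we can construct, in polynomial time, a multiset $\mathcal B\subset\mathbb Q^d$ of vectors of polynomial norm with $\mathbb E_{b\in\mathcal B}\,bb^\top=I$, and tame functions $v_b:\mathbb R^d\to\mathbb R$, such that the following holds. Define*
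$$Y(U)=\mathbb E_{b\in\mathcal B}\big[v_b(P_Ub)\,P_U^\perp b\big].$$
*Every $U$ with $\dim U\le m$ and $|Y(U)|\le\gamma_2$ is revealing.*

Finally, we realize each term of $Y$ by two tasks.

**Lemma 3.6.** *Given such $\mathcal B$ and $v_b$, we can construct in polynomial time an instance with the restrictions of Theorem 3.3 and with $J(\pi_E^k,\phi)=0$, such that the following holds. The parameter vectors of every $\epsilon$-safe list generate a cone that is a linear subspace $U$, and $|Y(U)|\le\gamma_2$.*

## 4 Practical Algorithm

Longer lists are easy to find, by keeping every constraint that the adversary proposes.

> **Algorithm 1: Greedy constraint accumulation**
> Initialize $C=\emptyset$ and repeat:
> 1. Compute $\pi_C^k$ for each task.
> 2. Find $c\in\mathcal F_c$ maximizing $\frac1K\sum_k (J(\pi_C^k,c)-J(\pi_E^k,c))$.
> 3. If the maximum is at most $\epsilon$, return $C$. Otherwise add $c$ to $C$.

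**Theorem 4.1.** *Algorithm 1 returns an $\epsilon$-safe list of length at most $2T^3(2/\tau+\log|\mathcal A|)/\epsilon^2$.*

The proof is the familiar potential argument from maximum-entropy feature selection (Della Pietra et al., 1997). Each round solves convex programs. By Theorem 3.3, no efficient algorithm can replace this bound by an absolute constant unless PPAD is easy.

## 5 Discussion

Multi-task demonstrations can always be summarized by two safe constraints, but finding a summary of any constant length is intractable in the worst case. A general-purpose learner should expect its list to grow as the required accuracy increases.

**Limitations.** Our reduction is polynomial only for constant $m$, which leaves a large gap to Theorem 4.1. It concerns learners that output members of $\mathcal F_c$. It also uses a symmetric class and exact cost limits. We do not know whether it extends to one-sided classes or to limits with a buffer. Finally, average safety allows slack on one task to offset a violation on another.

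## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. *ITCS*, 2024.
- M. Braverman, J. Liu, E. Xue, C. Zhou. Hardness of approximate Hylland–Zeckhauser equilibria. arXiv:2606.00951, 2026.
- F. Chen, C. Daskalakis, G. Farina. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.
- T. Chen, X. Chen, B. Peng, M. Yannakakis. Computational hardness of the Hylland–Zeckhauser scheme. *SODA*, 2022.
- G. Chou, D. Berenson, N. Ozay. Learning constraints from demonstrations. arXiv:1812.07084, 2018.
- G. Debreu. Market equilibrium. *PNAS*, 1956.
- G. Debreu. Excess demand functions. *J. Math. Econ.*, 1974.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802, 2026.
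- S. Della Pietra, V. Della Pietra, J. Lafferty. Inducing features of random fields. *IEEE TPAMI*, 1997.
- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- P. Goldberg, A. Hollender. The hairy ball problem is PPAD-complete. arXiv:1902.07657, 2019.
- S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.
- O. Hart, H. Kuhn. A proof of the existence of equilibrium without the free disposal assumption. *J. Math. Econ.*, 1975.
- A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *J. Polit. Econ.*, 1979.
- K. Kim, G. Swamy, Z. Liu, D. Zhao, S. Choudhury, Z. S. Wu. Learning shared safety constraints from multi-task demonstrations. arXiv:2309.00711, 2023.
- D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.
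- H. Polemarchakis, P. Siconolfi. Competitive equilibria without free disposal or nonsatiation. *J. Math. Econ.*, 1993.
- M. Qadri, G. Swamy, J. Francis, M. Kaess, A. Bajcsy. Your learned constraint is secretly a backward reachable tube. arXiv:2501.15618, 2025.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- B. H. Zhang et al. Expected variational inequalities. arXiv:2502.18605, 2025.

## A Proofs

We use two standard facts.

**Even fields.** A continuous even tangent field on a sphere has a zero. On $S^0$ this is immediate. In higher dimensions, a nonvanishing one would give a homotopy from the identity to an even map, and even maps have even degree.

**Duality.** For linear constraints, define the smooth convex function
$$\Psi_k(\theta)=\max_\pi\ J_\tau(\pi,r^k)-\langle\theta,J(\pi,\phi)-J(\pi_E^k,\phi)\rangle .$$
Let $\mathcal C$ be the cone generated by the parameters of a list $C$. If $\theta_k$ minimizes $\Psi_k$ over $\mathcal C$, the KKT conditions show that the *excess* $x_k=J(\pi_C^k,\phi)-J(\pi_E^k,\phi)$ equals $-\nabla\Psi_k(\theta_k)$. The list is $\epsilon$-safe exactly when $z=\frac1K\sum_kx_k$ has $\|z\|_1\le\epsilon$.

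### A.1 Proof of Theorem 3.2

Let $V$ be the span of differences of occupancy measures. Let $\mathcal K$ be the cone generated by the projection of $\mathcal F_c$ onto $V$. It is closed, and we may assume $\mathcal K\ne\{0\}$. For a list $C$, let $p(C)$ be the projection onto $\mathcal K$ of the average difference between learner and expert occupancies. The list is $0$-safe exactly when $p(C)=0$.

The experts lie in the relative interior of the occupancy polytope. Hence the feasible sets of $\{c\}$ and $\{c,-c\}$ vary continuously with the unit vector $c\in V$. By Berge's theorem, so do $p(\{c\})$ and $p(\{c,-c\})$.

If $\mathcal K$ is a subspace, then $c\mapsto p(\{c,-c\})$ is an even tangent field on $S(\mathcal K)$, so it has a zero.

Otherwise, pick $b\in\mathcal K$ with $-b\notin\mathcal K$. Normalizing $x+(1-|x|)b$ retracts $\mathcal K\cap\{|x|\le1\}$ onto the unit vectors of $\mathcal K$, so that set has the fixed-point property. If $p(\{c\})$ never vanished, some $c$ would equal $p(\{c\})/|p(\{c\})|$. The average excess cost under $c$ would then be $|p(\{c\})|>0$, although every task satisfies $c$. ∎

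### A.2 Proof of Lemma 3.4

On $\mathbb R^n$, write $\langle x,x'\rangle_n=\frac1n\sum_jx_jx_j'$, with norm $\|\cdot\|$. We use the following result.

> **Euclidean Brouwer (Rubinstein, 2016).** There are absolute constants $\epsilon_0\in(0,1)$ and $L$ such that each End-of-Line instance determines a polynomial-time computable map $B:[-1,1]^n\to[-1,1]^n$, with $n$ polynomial, that is $L$-Lipschitz in $\|\cdot\|$. Any $x$ with $\|B(x)-x\|\le\epsilon_0$ yields a solution in polynomial time.

**Construction.** Let $\Lambda=100/\epsilon_0^2$, and let $H\ge2$ be a constant chosen below. A *slot* is a word $\alpha=(j_1,y_1,\dots,j_h,y_h)$ of length $|\alpha|=h<H$, with $j_i\in[n]$ and $y_i=\pm1$. A point $p$ has a block $p^\alpha\in\mathbb R^n$ for each slot. We use the Euclidean structure
$$\langle p,p'\rangle=\sum_\alpha\omega_\alpha\langle p^\alpha,p'^\alpha\rangle_n,\qquad\omega_\alpha=\frac1{Hn^{|\alpha|}}.$$
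Let $\hat p$ be $p$ clipped coordinatewise to $[-1,1]$. Then $|\hat p|^2\le\sum_\alpha\omega_\alpha\le2^H$.

A point $p$ generates a random word of length $H$. After the prefix $\alpha$, draw $j$ uniformly and draw the label $y$ with probability $\frac12+\frac14y\hat p^\alpha_j$. Let $\chi_\alpha(p)$ be the product of the label probabilities along $\alpha$, so that $\sum_\alpha\omega_\alpha\chi_\alpha(p)=1$. Define
$$f(p)^\alpha=\chi_\alpha(p)\big(B(\hat p^\alpha)-\hat p^\alpha\big),\qquad F(p)=f(p)-\Lambda(p-\hat p).$$
Add one more coordinate to obtain $\mathbb R^d$. For a unit vector $u=(u_0,u')$ with $u_0\neq0$, put $p=u'/u_0$ and
$$G(u)=u_0^2\big(-\langle F(p),p\rangle,\ F(p)\big).$$
Put $G(u)=(\Lambda,0)$ when $u_0=0$. This field is even and tangent.

**Regularity.** We have $|f|\le2$. Telescoping the product that defines $\chi_\alpha$ and applying Cauchy–Schwarz gives
$$\sum_\alpha\omega_\alpha(\chi_\alpha(p)-\chi_\alpha(\tilde p))^2\le H^22^H|p-\tilde p|^2 .$$
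So $\bar f=f+\Lambda\hat p$ is bounded and Lipschitz, with constants independent of $n$. Moreover,
$$G(u)=\big(\Lambda|u'|^2-u_0\langle\bar f(p),u'\rangle,\ \ u_0^2\bar f(p)-\Lambda u_0u'\big).\tag{1}$$
If $|u-\tilde u|=t$ and $0<|u_0|\le|\tilde u_0|$, then $|p-\tilde p|\le2t/|u_0\tilde u_0|$. Hence
$$|u_0||\bar f(p)-\bar f(\tilde p)|=O\big(\min\{|u_0|,t/|\tilde u_0|\}\big)=O(\sqrt t).$$
Thus $G$ is bounded and $\frac12$-Hölder with constant bounds. At the end we divide it by a constant to obtain $|G|\le1$.

**Consequences of cancellation.** Suppose $|\mathbb E_\mu G|\le\gamma_1\le\Lambda/2$. By (1), the first coordinate of $G$ is at least $\Lambda-O(|u_0|)$. Therefore $W=\mathbb E_\mu u_0^2$ is at least a constant $W_0>0$. From now on, $\mathbb E$ refers to the reweighted measure $u_0^2\mu/W$.

Let $q$ have all coordinates in $[-1,1]$. Pairing $\mathbb E_\mu G$ with $(1,q)$ and dropping the nonnegative contribution of $u_0=0$ gives
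$$\mathbb E\langle F(p),q-p\rangle\le2^H\gamma_1/W_0\le1/\Lambda,$$
provided $\gamma_1$ is chosen small enough after $H$. Put $e=|p-\hat p|$. Since $\langle p-\hat p,\hat p-q\rangle\ge0$,
$$\langle F(p),q-p\rangle\ge\langle f(p),q-\hat p\rangle-2e+\Lambda e^2 .$$
Using $2e\le2/\Lambda+\Lambda e^2/2$, we obtain
$$\mathbb E\langle f(p),q-\hat p\rangle+\tfrac\Lambda2\mathbb Ee^2\le3/\Lambda.\tag{2}$$
The first term is at least $-4$, so $\mathbb Ee^2\le1$.

**Most slots are predictable.** Let $\bar p^\alpha=\mathbb E[\chi_\alpha\hat p^\alpha]/\mathbb E\chi_\alpha$ be the posterior mean of $\hat p^\alpha$ given the prefix $\alpha$. Set
$$\mathcal V=\sum_\alpha\omega_\alpha\,\mathbb E\big[\chi_\alpha\|\hat p^\alpha-\bar p^\alpha\|^2\big].$$
Let $\mathbf j,\mathbf y$ be the indices and labels of the random word. The chain rule and Pinsker's inequality give $I(p;\mathbf y\mid\mathbf j)\ge H\mathcal V/8$.

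Since $(1,p)\in U$, the coordinates of $p$ span a space of square-integrable random variables of dimension at most $m$. Let $\xi$ be an orthonormal basis of it. Then $p_j^\alpha=\langle\ell_j^\alpha,\xi\rangle$ with $|\ell_j^\alpha|^2=\mathbb E(p_j^\alpha)^2$. Round each coordinate of $\xi$ to a multiple of $H^{-1/2}$, obtaining $\tilde\xi$. Its entropy is $O(m\log H)$, and
$$|\langle\ell_j^\alpha,\xi-\tilde\xi\rangle|^2\le\tfrac mH\,\mathbb E(p_j^\alpha)^2 .$$

The information $I(p;\mathbf y\mid\mathbf j,\tilde\xi)$ is at most the expected KL divergence between the label distributions generated by $\xi$ and by $\tilde\xi$. Label probabilities lie in $[\frac14,\frac34]$, so each step contributes at most the squared difference of the relevant coordinates. Therefore
$$I(p;\mathbf y\mid\mathbf j,\tilde\xi)\le m\sum_\alpha\omega_\alpha\,\mathbb E[\chi_\alpha]\,\mathbb E\|p^\alpha\|^2\le m(2+2\mathbb Ee^2)\le4m .$$
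Adding the entropy of $\tilde\xi$ gives $\mathcal V=O(m\log H/H)$, with an absolute implied constant. Choose $H$ so that $2L\sqrt{\mathcal V}\le3/\Lambda$.

**Extracting a solution.** Take $q^\alpha=B(\bar p^\alpha)$ in (2). For $x\in[-1,1]^n$,
$$\langle B(x)-x,B(\bar p^\alpha)-x\rangle_n\ge\|B(x)-x\|^2-2L\|x-\bar p^\alpha\|.$$
It follows that
$$\mathbb E\sum_\alpha\omega_\alpha\chi_\alpha\|B(\hat p^\alpha)-\hat p^\alpha\|^2\le6/\Lambda<\epsilon_0^2/16 .$$
So with probability at least $3/4$, some slot has residual at most $\epsilon_0/2$. With probability at least $1/2$, we have $u_0^2\ge W_0/2$. Some $u\in S(U)$ therefore has both properties, and near it each $\hat p^\alpha$ is Lipschitz in $u$ with a polynomial constant. An inverse-polynomial net of $S(U)$ has polynomial size because $m$ is fixed. Searching all slots at all net points finds a residual of at most $\epsilon_0$. ∎

### A.3 Proof of Lemma 3.5

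**Weights.** For $1\le\dim U\le m$ and an integer $D$, let
$$\lambda(u)=(1-|P_UG(u)|^2)^D,\qquad Z(U)=\mathbb E_u\big[\lambda(u)P_U^\perp G(u)\big],$$
where $u$ is uniform on $S(U)$. The field $P_UG$ is even and tangent on $S(U)$, so it has a zero. Within distance $1/(2C_0^2D)$ of that zero, $\lambda\ge1/2$. Hence $\mathbb E\lambda=\Omega(D^{-m})$. On the other hand,
$$\mathbb E\big[\lambda|P_UG|\big]\le\tfrac{\gamma_1}4\mathbb E\lambda+e^{-D\gamma_1^2/16}\le\tfrac{\gamma_1}2\mathbb E\lambda$$
for a large enough constant $D$. Apply Lemma 3.4 to the measure with density proportional to $\lambda$. It shows that $U$ is revealing whenever $|Z(U)|\le\frac{\gamma_1}2\mathbb E\lambda$. In particular, there is a constant $\gamma\in(0,1)$ such that $|Z(U)|\le\gamma$ suffices.

**Gaussian vectors.** For $w\ne0$, write $G_w=G(w/|w|)$. Define
$$v_b(w)=\min\{1,|w|\}\sum_{j=0}^D\binom Dj(1-|G_w|^2)^{D-j}\frac{\langle G_w,b\rangle^{2j+1}}{(2j+1)!!}+\Big(1-\frac{4|w|}\gamma\Big)_+b_0,$$
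where the first term is $0$ at $w=0$. This function is tame when $|b|$ is polynomial.

Let $Y_{\mathcal N}$ be $Y$ with $b\sim\mathcal N(0,I)$. Then $w=P_Ub$ and $y=P_U^\perp b$ are independent, and tangency gives $\langle G_w,b\rangle=\langle G_w,y\rangle$. By Gaussian integration by parts,
$$\mathbb E\big[\langle G_w,y\rangle^{2j+1}y\mid w\big]=(2j+1)!!\,|P_U^\perp G_w|^{2j}\,P_U^\perp G_w .$$
Summing over $j$ by the binomial theorem gives, for $U\ne\{0\}$,
$$Y_{\mathcal N}(U)=\mathbb E[\min\{1,|w|\}]\,Z(U)+\mathbb E[(1-4|w|/\gamma)_+]\,P_U^\perp e_0 .$$
The first coefficient is at least $1/2$ and the second is at most $\gamma/4$. Also $Y_{\mathcal N}(\{0\})=e_0$. So $|Y_{\mathcal N}(U)|\le\gamma/4$ implies that $U$ is revealing.

**Derandomization.** Let $b_i=\frac1k\sum_{j=1}^{k^2}\sigma_{ij}$, where the $\sigma_{ij}$ are $k$-wise independent uniform signs. For constant $k$, a sample space of polynomial size can be constructed in polynomial time (Alon et al., 1986). This defines $\mathcal B$, with $|b|\le k\sqrt d$ and $\mathbb E\,bb^\top=I$. We claim that some constant $k$ ensures $|Y(U)-Y_{\mathcal N}(U)|\le\gamma/8$ for all instances and all $U$ of dimension at most $m$. The lemma then follows with $\gamma_2=\gamma/8$.

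Suppose not. For each $k$, take an instance, a subspace $U$ and a unit vector $e\perp U$ witnessing a larger difference. Pass to a subsequence on which $\dim U=m'$ is fixed, and identify each $U$ isometrically with $\mathbb R^{m'}$. Under each of the two laws of $b$, consider
$$\Xi=\big(P_Ub,\ \langle e,b\rangle,\ b_0,\ (\langle G(u),b\rangle)_{u\in S(U)}\big)\in\mathbb R^{m'+2}\times C(S^{m'-1}),$$
omitting the last component if $m'=0$.

The covariance functions agree under the two laws. They are uniformly bounded and equicontinuous, so they converge uniformly along a further subsequence. In particular, $u\mapsto|G(u)|^2$ converges. For each even $t\le k$, Khintchine's inequality gives
$$\mathbb E|\langle G(u)-G(\tilde u),b\rangle|^t=O_t(|u-\tilde u|^{t/2}),$$
and the same bound holds for Gaussian $b$. By the Kolmogorov–Chentsov theorem, both sequences are tight, and every fixed moment of the norm of $\Xi$ is eventually bounded.

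A unit linear form in $b\in\mathcal B$ is a sum of $k$-wise independent signs with coefficients at most $1/k$. Its moments therefore tend to the Gaussian ones. By the method of moments and the Cramér–Wold device, the two sequences have the same limit law. Finally, $v_b(P_Ub)\langle e,b\rangle$ is a continuous function of $\Xi$ and $|G(\cdot)|^2$ with polynomial growth. Its two expectations thus have the same limit, a contradiction. ∎

### A.4 Proof of Lemma 3.6

Let $\operatorname{smax}(g,h)=\log\frac{e^g+e^h}2$. A *soft circuit* computes a function of $\theta$. Each node is one of the following:

- the zero function;
- an earlier node plus an affine function;
- a convex combination of earlier nodes;
- the smax of two earlier nodes.

All circuits below have polynomial size and polynomially bounded rational coefficients. By induction on the nodes, they are convex, and their gradients and Hessians are polynomially bounded.

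**Step 1: tame functions are differences of soft circuits.** *For tame $f$ and polynomial $R$ and $1/\gamma$, we can construct soft circuits $g,h$ with $|g-h-f|\le\gamma$ on $[-R,R]^d$.*

We use the theorem of Goldwasser et al. (2015) that every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time.

It suffices to work with max in place of smax. Indeed, we can multiply all affine terms by a large polynomial $N$, replace each max by smax at a cost of at most $\log2$ per node, and then scale the output by $1/N$. Circuits with max can be rescaled freely, so we may also assume $0\le f\le1$ and aim for error $O(\gamma)$.

Choose an inverse-polynomial mesh $\Delta$ such that $f$ varies by at most $\gamma$ on cubes of side $\Delta$. Let $N_0=\lceil d/\gamma\rceil$. For each shift $i\in[N_0]$, encode $\theta$ by the bits $\operatorname{sign}(\theta_j-t)$, for all $j$ and all $t\in\Delta(\mathbb Z+i/N_0)$ with $|t|\le R+\Delta$. For each level $l\in[N_0]$, consider the statement that the computed $\gamma$-approximation of $f$ at a fixed point of the encoded cell is at least $l/N_0$. This can be decided in polynomial time. Take a verifier for it, with error reduced to $\gamma$ by sequential repetition and with a fixed running time. Hardwire all of its input except the code bits.

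Build a circuit $g_{il}$ on the polynomially many time-stamped configurations of the verifier. Coins are averages, prover messages are maxima, and acceptance pays $1$. Before every step, the prover also announces all code bits in turn. Announcing $y=\pm1$ for the pair $(j,t)$ pays $(2N_0/\Delta)\,y(\theta_j-t)$. The circuit remembers only the bit that the verifier is about to read. Let $h_{il}$ be the same circuit without the payment for acceptance.

Always $0\le g_{il}-h_{il}\le1$. The total payment for truthful announcements does not depend on the verifier's path. If every $|\theta_j-t|\ge\Delta/(2N_0)$, a false announcement loses at least $2$ and is never optimal. In that case $g_{il}-h_{il}$ is the optimal acceptance probability, which is within $\gamma$ of the statement's truth value. Each coordinate violates this condition for at most one shift. Averaging over $i$ and $l$ therefore approximates $f$ within $O(\gamma)$.

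**Step 2: soft circuits are tasks.** *Given soft circuits $\Phi_1,\dots,\Phi_K$ and polynomial $R$ and $1/\zeta$, we can construct a two-action instance with $\tau=1$, uniform experts, $J(\pi_E^k,\phi)=0$, and $|\nabla\Psi_k-\nabla\Phi_k|\le\zeta$ on the ball of radius $R$.*

Represent an smax node by a choice between two actions and a convex combination by a random transition. Represent an affine term by a chain of states with $|r|,\|\phi\|_1\le1$, along which $r-\langle\theta,\phi\rangle$ sums to that term. Zero nodes are absorbing. At all states other than smax nodes, the two actions act identically. Soft value iteration then computes the circuit, up to the constant $T\log2$.

Place a complete binary tree of choices at the start. Its leaves lead to the circuits $\Phi_k(\theta)$, to copies of them with negated features, and otherwise to zero nodes. The uniform policy then has $J(\pi,\phi)=0$. Each leaf begins with a featureless corridor of length $\ell$. Task $k$ earns $1$ per step in the corridor of $\Phi_k$ and nothing in the other corridors.

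Now $\nabla\Psi_k$ is a softmax average of the gradients at the leaves. On the ball, all circuit values and gradients are polynomially bounded. A polynomial $\ell$ therefore makes the error from the other leaves at most $\zeta$.

**Step 3: two tasks for each $b$.** Let $R,M\ge1$ be polynomial bounds on $|b|$ and $|v_b|$, and let $\sigma$ be the logistic function. By Step 1, there are $g,h$ such that $2g,2h$ are soft circuits and $f=g-h$ satisfies
$$\Big|\sigma(f)-\frac12-\frac{v_b}{4M}\Big|\le\frac{\gamma_2}{16MR}\quad\text{on }\{|\theta|\le2R\}.\tag{3}$$
Let $\delta$ be a small inverse polynomial, chosen last. Below, $O(\cdot)$ hides polynomial factors that do not depend on $\delta$. Put $\kappa=\delta^2/(16d)$, $\eta=\kappa\delta^2$, and
$$Q(\theta)=\delta^{-2}\sum_i\log\cosh(\delta\theta_i),\qquad\psi(\theta)=2Q(\theta)-\langle b,\theta\rangle .$$
On the ball, $Q$ agrees with $|\theta|^2/2$ up to $O(\delta^2)$ in value, gradient and Hessian. Define
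$$\begin{aligned}\Phi^+&=\kappa(Q-\langle b,\theta\rangle)+\eta\operatorname{smax}(g+\kappa\psi,h),\\ \Phi^-&=\kappa(Q-\langle b,\theta\rangle)+\eta\big(\operatorname{smax}(g,h)+\kappa\psi/2\big).\end{aligned}$$
These are soft circuits, because $\delta^2Q/d$ is the average of the nodes $\operatorname{smax}(\delta\theta_i,-\delta\theta_i)$. On the ball,
$$\nabla\Phi^\pm=\kappa(\theta-b+O(\delta^2)),\qquad\nabla^2\Phi^\pm=\kappa(I+O(\delta^2)).\tag{4}$$

Apply Step 2 to the $K=2|\mathcal B|$ functions $\Phi^+(\theta)$ and $\Phi^-(-\theta)$, with radius $2R$ and $\zeta=\eta\kappa\delta^2$. By (4), both these functions and the resulting $\Psi_k$ have positive radial derivative at radius $2R$. Their minimizers over any closed convex cone therefore lie inside the ball. By strong convexity, corresponding minimizers differ by at most $2\zeta/\kappa$, and the gradients there differ by at most $5\zeta$. So we may compute excesses from the $\Phi$'s, at a cost of $O(\eta\kappa\delta^2)$.

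*Suppose the cone $\mathcal C$ of the list is a subspace $U$.* Let $\theta^\pm$ minimize $\Phi^\pm$ on $U$. The two excesses are orthogonal to $U$ and sum to $\nabla\Phi^-(\theta^-)-\nabla\Phi^+(\theta^+)$.

By (4), $\theta^+=P_Ub+O(\delta^2)$. Hence $\psi(\theta^+)=O(\delta^2)$ and $\nabla\psi(\theta^+)=2P_Ub-b+O(\delta^2)$. Differentiation gives
$$\nabla(\Phi^+-\Phi^-)=\eta\Big[\big(\sigma(f+\kappa\psi)-\tfrac12\big)\kappa\nabla\psi+\big(\sigma(f+\kappa\psi)-\sigma(f)\big)\nabla f\Big].$$
At $\theta^+$, this equals
$$\eta\kappa\big[(\sigma(f(P_Ub))-\tfrac12)(2P_Ub-b)+O(\delta^2)\big].$$
Strong convexity now gives $|\theta^+-\theta^-|=O(\eta)$. Since $\theta^+-\theta^-\in U$, the Hessian estimate in (4) gives
$$P_U^\perp\big(\nabla\Phi^-(\theta^-)-\nabla\Phi^-(\theta^+)\big)=O(\eta\kappa\delta^2).$$
The two excesses therefore sum to $\eta\kappa[(\sigma(f(P_Ub))-\frac12)P_U^\perp b+O(\delta^2)]$. Averaging over $b$ and using (3),
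$$\Big|\frac{8M}{\eta\kappa}z-Y(U)\Big|\le\frac{\gamma_2}4+O(\delta^2)\le\frac{\gamma_2}2 .$$
Take $\epsilon=\eta\kappa\gamma_2/(16M)$, with $\gamma_2$ rational. Then $\epsilon$-safety implies $|Y(U)|\le\gamma_2$.

*Suppose $\mathcal C$ is not a subspace.* Project its generators orthogonally to its lineality space, and take the minimum-norm point in the convex hull of the nonzero projections. Normalizing it gives a unit vector $e\in\mathcal C$ with $\langle e,\theta\rangle\ge0$ on $\mathcal C$.

Feasibility gives $\langle e,x_k\rangle\le0$ for every task. Some $b\in\mathcal B$ has $|\langle e,b\rangle|\ge1$. By (4), its two tasks have excesses $\kappa(\pm b-\theta_k+O(\delta^2))$ with $\theta_k\in\mathcal C$, so one of them has $\langle e,x_k\rangle\le-\kappa/2$. Thus $|z|\ge\kappa/(2K)>\epsilon$ for small $\delta$, and the list is not $\epsilon$-safe. ∎

### A.5 Proof of Theorem 3.3

**Hardness.** By Lemma 3.6, an $\epsilon$-safe list of length at most $m$ generates a subspace $U$ with $\dim U\le m$ and $|Y(U)|\le\gamma_2$. By Lemma 3.5, $U$ is revealing.

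**Membership for $m\ge3$.** Keep a maximal set of features whose excesses are linearly independent as functions of the policy. The other excesses are linear combinations of these, with coefficients of polynomial bit length, so it suffices to shrink $\epsilon$ by a factor $2^{\mathrm{poly}}$. If now $d\le2$, three constraints positively span $\mathbb R^d$ and force zero excess.

Otherwise, let $U_0=\{0\}$ for odd $d$ and $U_0=\mathbb Re_d$ for even $d$. For $u\in S(U_0^\perp)$, the subspace $U_0+\mathbb Ru$ is positively spanned by at most three vectors. Its average excess $z(u)$ is a tangent field on an even-dimensional sphere.

The experts are rational and have full support. So each task's achievable excesses contain a ball of radius $2^{-\mathrm{poly}}$ about $0$, and all minimizers $\theta_k$ have norm at most some $R=2^{\mathrm{poly}}$. Each $\Psi_k$ is $\beta$-smooth with $\beta=\mathrm{poly}(T)/\tau$. If one task has minimizers $\theta,\theta'$ and excesses $x,x'$ on subspaces $U,U'$, co-coercivity gives
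$$|x-x'|^2\le\beta\big(\langle x',\theta\rangle+\langle x,\theta'\rangle\big)\le4\beta TR\,\|P_U-P_{U'}\|_{\mathrm{op}}.$$
Similarly, a point of $U$ whose $\Psi_k$-value is within $\zeta$ of the minimum determines $x$ within $\sqrt{2\beta\zeta}$. The ellipsoid method therefore computes $z(u)$ to exponential precision in polynomial time.

Evaluate $z(y/|y|)$ approximately at the vertices $y$ of an exponentially fine Kuhn triangulation near the sphere. Interpolate linearly and project onto the tangent space. The resulting field approximates $z$ uniformly, is $2^{\mathrm{poly}}$-Lipschitz, and can be evaluated exactly at rational points in polynomial time. Goldberg and Hollender (2019, Theorem 4) show that finding an approximate zero of such a field on an even-dimensional sphere is in PPAD. That zero gives an $\epsilon$-safe list. ∎

### A.6 Proof of Theorem 4.1

Let $\pi^k$ and $\tilde\pi^k$ be the policies before and after $c$ is added. The policy $\pi^k$ has full support, because it maximizes an entropy-regularized objective over a convex set containing the expert. The Bregman divergence of $-\mathcal H$ on occupancy measures is the KL divergence between trajectory distributions. Since $\tilde\pi^k$ is feasible for the old list, first-order optimality and Pinsker's inequality give
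$$J_\tau(\pi^k,r^k)-J_\tau(\tilde\pi^k,r^k)\ge\tau\,\mathrm{KL}(\tilde\pi^k\,\|\,\pi^k)\ge\frac\tau{2T^2}\big(J(\pi^k,c)-J(\tilde\pi^k,c)\big)^2 .$$
The last difference exceeds $\epsilon$ on average over $k$, because $\tilde\pi^k$ satisfies $c$. By Jensen's inequality, each round lowers the average objective by at least $\tau\epsilon^2/(2T^2)$. That objective always lies in $[-T,\ T+\tau T\log|\mathcal A|]$, which gives the bound. ∎
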